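# A short proof that density-sensitive semisupervised regression beats supervised regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azizyan, Singh and Wasserman (2013) study regression functions that are Lipschitz in a metric determined by the marginal distribution of $X$. They give a class on which a semisupervised estimator has risk $O(n^{-2/(2+\xi)})$, while every supervised estimator has worst-case risk $\Omega(n^{-2/(d-1)})$. We give a short, elementary proof. The lower bound uses two stars of line segments and the variance of a fair coin. The upper bound is a count based on exchangeability. For Lipschitz or nonincreasing kernels, we also remove the original hypothesis on the sup-norm error of the density estimator.

## 1. Introduction

Consider a labeled sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ from a distribution $P$ on $\mathbb R^d\times\mathbb R$, and $m$ further draws from the marginal $P_X$. The unlabeled draws can help us estimate $f(x)=\mathbb E(Y\mid X=x)$ when $P_X$ constrains $f$. Azizyan, Singh and Wasserman (2013), henceforth ASW, impose such a constraint through a metric in which travel across regions of high density is cheap. Their main theorem says that unlabeled data then improve the minimax rate.

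The following example shows why. Place about $n$ atoms on the middle slice of the unit cube. For each atom, toss a coin and join the atom by a segment to one of two opposite corners. The coin also determines the response along that segment. In the density-sensitive metric, each of the two resulting stars is almost a single point, so the problem is easy once $P_X$ is known. But $n$ observations miss a constant fraction of the segments, and at those atoms a supervised estimator can only guess.

This paper has three contributions.

1. We turn the example into a proof of the lower bound. Two balls cover the support, and the loss is measured at atoms that do not depend on the coins. This removes the covering computation, the change of measure, the affinity bound and Assouad's lemma from the original proof.
2. We bound the risk of ASW's estimator by a direct count.
3. ASW's risk bound assumes that the density estimator is accurate in sup norm, which is condition (G) below. This condition fails for some members of their class. We show that it is unnecessary for Lipschitz or nonincreasing kernels.

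Here is an informal statement of the theorem. Let $0<\xi<d-3$, and let $\mathcal P_n$ be ASW's class, recalled in Section 5.1.

1. (Theorem 5.2.) The semisupervised kernel estimator has risk at most $Cn^{-2/(2+\xi)}$ on $\mathcal P_n$.
2. (Theorem 5.1.) Every supervised estimator has risk at least $cn^{-2/(d-1)}$ at some $P\in\mathcal P_n$.
3. (Corollary 5.3.) The ratio of the minimax risks is at most $Cn^{-2(d-3-\xi)/((2+\xi)(d-1))}$, which tends to zero.

**Remark.** We prove (1) for every kernel under ASW's hypothesis (G), and without that hypothesis for Lipschitz or nonincreasing kernels. As in ASW, the estimator in (1) and (3) is given the parameters $(\alpha,\sigma)$ of the metric. Our lower bound holds even when the supervised estimator is given them too. Unknown parameters are treated separately in Section 6.

*Related work.* The closest proof is that of ASW. The idea of attaching each of about $n$ one-dimensional pieces to one of two clusters is theirs. It has precursors in Singh, Nowak and Zhu (2008) and Azizyan, Singh and Wasserman (2011). The theorem is discussed by Göpfert et al. (2019) and Mey and Loog (2019), and we know of no other proof.

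Our probabilistic tools are standard. Randomizing unseen labels is the classical no-free-lunch argument [Devroye, Györfi and Lugosi (1996), Chapter 14]. The count in Section 4 is a leave-one-out form of the covering argument in Györfi et al. (2002), Chapter 5. The path shortening in Lemma 1 resembles Proposition 4 of Azizyan, Singh and Wasserman (2011). Kim et al. (2019) show how singular distributions slow the sup-norm convergence of kernel density estimators, and Jiang (2017) applies relative deviation bounds to these estimators.

*Outline.* Sections 2 and 3 set up the model. Section 4 bounds the risk of the kernel estimator, and Section 5 proves the theorem. Section 6 covers adaptation, and Section 7 concludes. An appendix handles nonincreasing kernels. Outside results are used only in Section 6 and the appendix.

## 2. Definitions

Throughout, $X\in\mathcal X=[0,1]^d$ and $|Y|\le M$. The labeled pairs are i.i.d. from $P$. The unlabeled points $X_{n+1},\ldots,X_N$, where $N=n+m$, are an independent i.i.d. sample from $P_X$. Write $\mathcal S_n$ for the estimators based on the labeled sample, and $\mathcal{SS}_N$ for those based on both samples. The risk is
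$$R_P(\hat f)=\mathbb E\int(\hat f-f)^2\,dP_X .$$

*Other notation.* The positive constants $c$ and $C$ may change from line to line. They depend only on $d,\xi,\gamma,L,M$, the kernel $K$, and the constants $C_1,C_2$ of Section 5.1. The same is true of the threshold implied by "large $n$."

## 3. Density-sensitive function spaces

Let $K:[0,\infty)\to[0,\infty)$ be bounded, with $K(\|\cdot\|)$ a probability density on $\mathbb R^d$ whose support has diameter $C_0<\infty$. Thus $K(s)=0$ for $s>C_0/2$. For $\sigma>0$ and $\alpha\ge0$, put
$$p_\sigma(x)=\int\sigma^{-d}K\Big(\frac{\|x-y\|}{\sigma}\Big)\,dP_X(y),\qquad D(x,y)=\inf_\Gamma\int_\Gamma e^{-\alpha p_\sigma}\,ds .$$
The infimum is over curves $\Gamma$ of finite length from $x$ to $y$, and $ds$ is arc length. In particular, $D(x,y)\le\|x-y\|$.

The class $\mathcal P(\alpha,\sigma,L)$ consists of those $P$ for which $|f(x)-f(y)|\le LD(x,y)$ on $\mathcal X$. We write $\mathcal N(\delta)$ for the least number of closed $D$-balls of radius $\delta$ that cover the support of $P_X$.

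## 4. Semisupervised kernel estimator

Define $\hat p_\sigma$ and $\hat D$ as above, with $P_X$ replaced by the empirical distribution of the unlabeled sample. ASW's estimator $\hat f_{h,\alpha,\sigma}(x)$ is the average of those $Y_i$ with $\hat D(x,X_i)\le h$. We set it to $0$ if there are none.

Let $\mathcal E$ be the event that, at all pairs of points,
$$D\le2\hat D+1/m\qquad\text{and}\qquad\hat D\le2D+1/m .$$

**Theorem 4.1.** *If $P\in\mathcal P(\alpha,\sigma,L)$ and $h\ge2/m$, then*
$$R_P(\hat f_{h,\alpha,\sigma})\le9L^2h^2+\frac{2M^2\,\mathcal N(h/8)}{n+1}+4M^2\,\mathbb P(\mathcal E^c).$$

**Proof.** The squared error is at most $4M^2$, which accounts for $\mathcal E^c$. So fix an unlabeled sample in $\mathcal E$. Draw an independent test point $X_0\sim P_X$, and for $0\le i\le n$ let
$$\nu_i=\#\{0\le j\le n:\hat D(X_i,X_j)\le h\}.$$

Condition on $X_0,\ldots,X_n$. The estimate at $X_0$ averages $\nu_0-1$ independent responses, all observed within $D$-distance $3h$ of $X_0$. If $\nu_0\ge2$, its bias is at most $3Lh$ and its variance is at most $M^2/(\nu_0-1)\le2M^2/\nu_0$. If $\nu_0=1$, its squared error is at most $M^2$. In both cases the conditional mean squared error is at most $9L^2h^2+2M^2/\nu_0$.

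Partition the support into at most $\mathcal N(h/8)$ cells of $D$-diameter at most $h/4$. Each cell has $\hat D$-diameter at most $h$, so $\nu_i$ is at least the number of points $X_j$ in the cell of $X_i$. Each cell therefore contributes at most $1$ to $\sum_i1/\nu_i$. By exchangeability,
$$\mathbb E\frac1{\nu_0}=\frac1{n+1}\,\mathbb E\sum_{i=0}^n\frac1{\nu_i}\le\frac{\mathcal N(h/8)}{n+1}.\qquad\square$$

## 5. Minimax bounds

### 5.1. The class $\mathcal P_n$

Fix $0<\xi<d-3$ and $\gamma,C_1,C_2>0$, and write
$$r=n^{-1/(2+\xi)},\qquad\rho=n^{-1/(d-1)},\qquad\varepsilon_m=\sqrt{\frac{C_2\log m}{m\sigma^d}}.$$
Let $\mathcal Q(\alpha,\sigma,L)$ be the set of $P\in\mathcal P(\alpha,\sigma,L)$ such that
$$\mathcal N(\delta)\le(C_1/\delta)^\xi\quad\text{for } r\le\delta\le C_1.\tag{C1}$$
Call $(\alpha,\sigma)$ *admissible* if
$$\alpha\le(\log2)/\varepsilon_m,\tag{C2}$$
$$m^{-1/(d(1+\gamma))}\le\sigma\le\rho/(4C_0).\tag{C3}$$
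Let $\Theta_n$ be the set of admissible pairs, and let $\mathcal P_n=\bigcup_{(\alpha,\sigma)\in\Theta_n}\mathcal Q(\alpha,\sigma,L)$.

We record three points about this definition.

1. We assume that (C3) can be met, since otherwise the class is empty. Up to a constant factor, this is ASW's condition $m\ge n^{d(1+\gamma)/(d-1)}$. It gives $m\ge n\ge r^{-2}$ for large $n$.
2. By (C3), $m\sigma^d\ge m^{\gamma/(1+\gamma)}$. Hence (C2) allows $\alpha$ to be as large as a positive power of $n$. Everything below also holds if $\Theta_n$ is replaced by any subset that contains one pair as in Theorem 5.1.
3. The restriction $\delta\le C_1$ is implicit in ASW, since a covering number is at least one. The endpoint $\xi=0$ is excluded from their main statement. Our proofs cover it if the right side of (C1) is read as a constant that is at least $2$.

### 5.2. Supervised lower bound

**Theorem 5.1.** *There is a constant $A$ such that, for large $n$ and every admissible pair with $\alpha\ge A\log n$,*
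$$\inf_{\hat f\in\mathcal S_n}\ \sup_{P\in\mathcal Q(\alpha,\sigma,L)}R_P(\hat f)\ge c\,n^{-2/(d-1)}.$$
*In particular, the same bound holds over $\mathcal P_n$.*

**Proof.** Let $k=\lfloor1/(3\sqrt d\,\rho)\rfloor$ and $q=k^{d-1}$, so that $cn\le q\le n$. Let $z_1,\ldots,z_q$ be the points of the grid $\{1/k,2/k,\ldots,1\}^{d-1}\times\{1/2\}$. Put $v_0=(0,\ldots,0)$, $v_1=(1,\ldots,1)$ and $a=L\rho/2$. For large $n$ we have $a\le M$.

For $\omega\in\{0,1\}^q$, let $P_\omega$ be the law of
$$X=z_J+U_+\,(v_{\omega_J}-z_J),\qquad Y=a\,\omega_J .\tag{1}$$
Here $J$ is uniform on $\{1,\ldots,q\}$, $U$ is independent and uniform on $[-1,1]$, and $U_+=\max(U,0)$. Thus each $z_j$ is an atom of mass $1/(2q)$, and the same mass is spread uniformly over the segment $T_j=[z_j,v_{\omega_j}]$. The support consists of the two stars $W_b=\bigcup_{j:\,\omega_j=b}T_j$, for $b=0,1$.

*Claim 1: $P_\omega\in\mathcal P(\alpha,\sigma,L)$.*

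*Proof.* Take $x=z_i+s(v_0-z_i)\in W_0$ and $y=z_j+s'(v_1-z_j)\in W_1$, where $i\ne j$. Their last coordinates differ by $(s+s')/2$, so $s+s'\le2\|x-y\|$. Hence
$$3\sqrt d\,\rho\le\|z_i-z_j\|\le\|x-y\|+\sqrt d\,(s+s')\le3\sqrt d\,\|x-y\|.$$
So the stars are at least $\rho$ apart, and $Y=f(X)$ for
$$f(x)=L\min\big\{(\operatorname{dist}(x,W_0)-\rho/4)_+,\ \rho/2\big\}.$$
Here dist is Euclidean distance, and $\operatorname{dist}(x,\varnothing)=\infty$.

This $f$ is $L$-Lipschitz in the Euclidean metric. It is locally constant outside the band $\{\rho/4\le\operatorname{dist}(x,W_0)\le3\rho/4\}$. The band is at least $\rho/4$ from both stars, while the kernel has radius $C_0\sigma/2\le\rho/8$. So $p_\sigma=0$ on the band. Along any curve, therefore, $|df/ds|\le Le^{-\alpha p_\sigma}$ almost everywhere. Integrating proves the claim.

*Claim 2: $P_\omega$ satisfies* (C1).

*Proof.* The length of $T_j$ lies between $1/2$ and $\sqrt d$. From any $x\in T_j$, the segment extends at least $1/4\ge C_0\sigma/2$ in one direction. Since $q\sigma^{d-1}\le(4C_0)^{1-d}$,
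$$p_\sigma(x)\ge\frac1{2q\sqrt d}\int_0^{1/4}\sigma^{-d}K(s/\sigma)\,ds=\frac{\int_0^\infty K(s)\,ds}{2\sqrt d\,q\sigma^{d-1}}\ge c_0$$
for a constant $c_0>0$. Take $A=1/c_0$. Traveling along $T_j$ gives $D(x,v_{\omega_j})\le\sqrt d/n\le r$. Hence $\mathcal N(r)\le2$.

This gives (C1) for $\delta\le3r+1/k$, because $3r+1/k\to0$. For larger $\delta$ a single ball suffices: if both stars are nonempty, they contain neighboring grid points, which are $1/k$ apart.

*Completion of the proof.* Choose the bits of $\omega$ by independent fair coins, and generate the labeled sample from independent copies $(J_i,U_i)$ by (1). With probability $(1-1/q)^n\ge c$, no $J_i$ equals a given $j$. Conditionally on this event, $\omega_j$ is a fair coin independent of the sample. The conditional mean of $(\hat f(z_j)-a\omega_j)^2$ is then at least $a^2/4$, for any $\hat f\in\mathcal S_n$. Counting only the loss at the atoms,
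$$\max_\omega R_{P_\omega}(\hat f)\ge\sum_{j=1}^q\frac1{2q}\,\mathbb E\big(\hat f(z_j)-a\omega_j\big)^2\ge\frac{a^2}8\Big(1-\frac1q\Big)^n\ge c\rho^2.\qquad\square$$

### 5.3. Semisupervised upper bound

ASW derive their upper bound from their Theorem 4.1, whose hypothesis is
$$\mathbb P\big(\|\hat p_\sigma-p_\sigma\|_\infty>\varepsilon_m\big)\le1/m.\tag{G}$$

**Theorem 5.2.** *Let $(\alpha,\sigma)$ be admissible, $P\in\mathcal Q(\alpha,\sigma,L)$ and $h=8r$. Suppose that* (G) *holds, or that $K$ is Lipschitz, or that $K$ is nonincreasing. Then, for large $n$,*
$$R_P(\hat f_{h,\alpha,\sigma})\le Cn^{-2/(2+\xi)}.$$

**Proof.** If $\|\hat p_\sigma-p_\sigma\|_\infty\le\varepsilon_m$, then by (C2) the weights $e^{-\alpha\hat p_\sigma}$ and $e^{-\alpha p_\sigma}$ agree within a factor of $2$. So (G) implies $\mathbb P(\mathcal E^c)\le1/m$. In the other two cases, Lemma 1 below gives the same bound. By Theorem 4.1 and (C1), the risk is at most $C(r^2+r^{-\xi}/n+1/m)\le Cr^2$. $\square$

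ASW use a different constant multiple of $r$ as the bandwidth. The factor $8$ keeps $h/8$ in the range covered by (C1).

Under ASW's hypothesis, both bounds are now proved. However, (G) does not follow from (C1)–(C3). To see this, let $Y=0$, and let $P_X$ consist of two equal atoms at distance $\rho$. Then $\|\hat p_\sigma-p_\sigma\|_\infty$ is of order $\sigma^{-d}m^{-1/2}$, which is much larger than $\varepsilon_m$ at the smallest admissible $\sigma$. The next lemma closes this gap. It uses the fact that large errors occur only where travel is nearly free in both metrics.

**Lemma 1.** *Let $K$ be Lipschitz or nonincreasing. For large $n$, every admissible pair and every $P_X$ on $\mathcal X$, we have $\mathbb P(\mathcal E^c)\le1/m$.*

**Proof.** We treat Lipschitz $K$ here and nonincreasing $K$ in the appendix. Write $u=\alpha p_\sigma$, $\hat u=\alpha\hat p_\sigma$ and $t=m^{\gamma/(4+4\gamma)}$. By (C2) and (C3),
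$$\frac{\alpha\|K\|_\infty}{m\sigma^d}\le\frac{C}{\sqrt{m\sigma^d\log m}}\le t^{-2}.\tag{2}$$
At a fixed point, $\hat u$ is therefore a sum of independent variables $Z_i\in[0,t^{-2}]$, and its mean is $u$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\mathbb Ee^{\pm tZ_i}\le\exp\{(1\pm t)\mathbb EZ_i\}$. Multiplying over $i$ yields $\mathbb Ee^{t|\hat u-u|-u}\le2$. By Markov's inequality,
$$|\hat u-u|\le u/t+1/10\tag{3}$$
except with probability $2e^{-t/10}$.

Both $u$ and $\hat u$ vanish outside $[-1,2]^d$. By (2) and $\sigma\ge1/m$, both are $Cm^2$-Lipschitz. Cut $[-1,2]^d$ into $H=(3m^3)^d$ closed cubes of side $m^{-3}$. On each cube, both functions vary by at most $1/5$. Except with probability $2He^{-t/10}\le1/m$, inequality (3) holds at every center. Assume that it does.

Call a cube *dense* if $u>t/10$ at its center. On dense cubes, $u$ and $\hat u$ both exceed $t/10-1$. Everywhere else, $|\hat u-u|\le3/5<\log2$.

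Follow any curve until it first meets a dense cube. Go straight to the last point of the curve in that cube, and continue in the same way with the remaining dense cubes. This inserts at most $H$ segments, whose total cost under either weight is at most $He^{1-t/10}\le1/m$. On the retained arcs, the two weights agree within a factor of $2$. So the cost of the new curve under either weight is at most $1/m$ plus twice the cost of the old curve under the other weight. Taking infima gives $\mathcal E$. $\square$

### 5.4. Comparison of the two bounds

Let $R_S$ be the supervised minimax risk over $\mathcal P_n$. Let $R_{SS}$ be the semisupervised minimax risk when $(\alpha,\sigma)$ is supplied. Dividing the bound of Theorem 5.2 by that of Theorem 5.1 gives the following.

**Corollary 5.3.** *If one of the three conditions in Theorem 5.2 holds throughout $\mathcal P_n$, then*
$$\frac{R_{SS}}{R_S}\le C\,n^{-2(d-3-\xi)/((2+\xi)(d-1))}\longrightarrow0 .$$

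## 6. Adapting to the parameters

ASW choose unknown parameters from a finite set by data splitting. The same method works here, and for Lipschitz kernels it handles all of $\Theta_n$.

We use Theorem 7.1 of Györfi et al. (2002). Suppose that $|Y|\le M$, and that $\ell$ estimators bounded by $M$ are compared by squared error on $n'$ fresh labeled pairs. That theorem says that the winner has risk at most twice the smallest of the $\ell$ risks, plus $CM^2(1+\log\ell)/n'$.

**Theorem 6.1.** *Let $K$ be Lipschitz. For large $n$ there is a single $\hat f\in\mathcal{SS}_N$ such that*
$$\sup_{P\in\mathcal P_n}R_P(\hat f)\le C\Big(n^{-2/(2+\xi)}+\frac{\log m}{n}\Big).$$
*For a union over only $\ell$ admissible pairs, $\log m$ may be replaced by $\log\ell$, and any of the conditions in Theorem 5.2 suffices.*

**Proof.** The admissible pairs lie in $[0,m]\times[1/m,1]$. On this rectangle, $\alpha\sigma^{-d}K(s/\sigma)$ is $m^C$-Lipschitz in $(\alpha,\sigma)$, uniformly in $s$. So there is a list of at most $m^C$ admissible pairs with the following property: every admissible $(\alpha,\sigma)$ has a listed $(\alpha',\sigma')$ with $\|\alpha p_\sigma-\alpha'p_{\sigma'}\|_\infty\le\log2$ for all $P$. In the finite case, list all $\ell$ pairs.

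The two metrics then agree within a factor of $2$. Hence any $P\in\mathcal Q(\alpha,\sigma,L)$ lies in $\mathcal P(\alpha',\sigma',2L)$, and its covering number in the new metric at radius $2r$ is at most $(C_1/r)^\xi$.

Fit one estimator for each listed pair, using $h=16r$ and half of the labeled data. As in Theorem 5.2, one of them has risk at most $Cr^2$. Select among them using the other half. $\square$

For Lipschitz $K$, Corollary 5.3 therefore holds with unknown parameters whenever $\log m=O(n^{\xi/(2+\xi)})$. This includes every polynomial $m$. We make no claim about adapting over all of $\Theta_n$ for larger $m$, a case that ASW's adaptation theorem does not cover either.

## 7. Discussion

The lower bound is short because the atoms and the segments do different jobs. The atoms carry the loss and are the same under every $P_\omega$, so no comparison of measures is needed. The segments give each atom a cheap route to one of two corners, so the covering is immediate. The exponent $d-1$ has a simple source: $n$ atoms in a slice are about $\rho=n^{-1/(d-1)}$ apart, and a segment of mass $1/n$, smoothed at that scale, has density of order one.

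The upper bound needs the metric only up to a constant factor and a small additive error. This much survives on singular distributions, where (G) can fail.

## Appendix: Lemma 1 for nonincreasing kernels

Keep $u$, $\hat u$ and $t$ as in Lemma 1, and let $P_m$ be the empirical distribution of the unlabeled sample. We use the relative Vapnik–Chervonenkis inequality [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. Applied to open and closed Euclidean balls $B$, it says that with probability at least $1-1/m$,
$$|P_m(B)-P_X(B)|\le C\sqrt{\max\{P_m(B),P_X(B)\}\,\frac{\log m}{m}}\quad\text{for all }B.$$
On this event, $|\sqrt{P_m(B)}-\sqrt{P_X(B)}|\le C\sqrt{\log m/m}$.

The sets $B_{x,s}=\{y:K(\|x-y\|/\sigma)>s\}$ are balls, and
$$u(x)=\alpha\sigma^{-d}\int_0^{K(0)}P_X(B_{x,s})\,ds .$$
The same formula with $P_m$ gives $\hat u(x)$. The triangle inequality in $L^2(ds)$ and (2) now give $|\sqrt{\hat u}-\sqrt u|\le C\sqrt{\log m}/t$ everywhere. For large $n$, it follows that $|\hat u-u|\le\log2$ wherever $\hat u\le t$, and that $u\ge t/2$ wherever $\hat u\ge t-1$.

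Round $K$ down to a multiple of $m^{-2}$. By (2), this lowers $\hat u$ by at most $1$. The rounded value at $x$ is a fixed multiple of the number of balls containing $x$, from a list of $O(m^3)$ balls of diameter at most $1$. For each $x$ with $\hat u(x)>t$, intersect the listed balls that contain $x$. The result is a convex set containing $x$ on which $\hat u\ge t-1$.

There are only $O(m^{3(d+1)})$ such sets. Indeed, the map $x\mapsto(x,\|x\|^2)$ turns balls into half-spaces of $\mathbb R^{d+1}$, and $\ell$ hyperplanes there determine $O(\ell^{d+1})$ sign patterns.

Now shorten curves as in Lemma 1, using the closures of these convex sets in place of the dense cubes. Route each shortcut as two segments through a relative interior point, so that it lies in the set except possibly at its ends. The shortcuts cost $O(m^{3(d+1)}e^{-t/2})\le1/m$ in total under either weight. On the retained arcs $\hat u\le t$, so the weights agree within a factor of $2$. This gives $\mathcal E$. $\square$
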